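# A SHORT PROOF OF SHAO'S LIMIT THEOREM FOR MONTE CARLO BAYESIAN ACTIONS UNDER SMOOTH CONVEX LOSS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Bayesian action can be approximated by minimizing an importance sampling estimate of the posterior expected loss. Shao (1989) found almost sure rates and normal limits for this procedure. He assumed a convex loss that is twice continuously differentiable near the Bayesian action and has a positive definite Hessian at that action, together with some moment conditions. This paper gives a short proof of his theorem under the same assumptions. Each draw is assigned one number measuring its curvature, and averaging these numbers gives an explicit bound on the error. No preliminary consistency theorem, uniform law of large numbers or covering argument is needed. Asymptotic normality of the approximate action requires, as in Shao's proof, that the Bayesian action be an interior point. The other six assertions are proved at boundary points as well.

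*Key words:* Bayesian action; importance sampling; convex loss; law of the iterated logarithm; asymptotic normality.

## 1. INTRODUCTION

Posterior expected losses often have to be computed by simulation, and the simulation error then passes into the decision. Let $f(x\mid\theta)$ be the likelihood of the observed data, and let $\pi(\theta)$ be a prior density with respect to a measure $\mu$ on $\Theta$. Let $\mathcal A\subset\mathbf R^q$ be the set of actions and $L(\theta,a)\ge0$ a loss that is measurable in $\theta$. Take a probability density $h$ that is positive wherever $\pi$ is, and write $E$ for expectation under $h$. Put

$$w(\theta)=f(x\mid\theta)\pi(\theta)/h(\theta),\qquad M=Ew,\qquad \rho(a)=E[w(\theta)L(\theta,a)],$$

with $w=0$ where $h=0$, and assume $0<M<\infty$. The posterior expected loss is $r(a)=\rho(a)/M$, and a minimizer $a^*$ of $r$ is a Bayesian action. The method studied by Shao (1989) has three steps.

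*Step 1.* Draw $\theta_1,\dots,\theta_m$ independently from $h$. For any function $\varphi$ of $\theta$, write $\bar\varphi=m^{-1}\sum_{i=1}^m\varphi(\theta_i)$.

*Step 2.* Form $\rho_m(a)=m^{-1}\sum_{i=1}^m w(\theta_i)L(\theta_i,a)$.

*Step 3.* Report a minimizer $a_m$ of $\rho_m$ over $\mathcal A$ and the estimated loss $r_m=\rho_m(a_m)/\bar w$.

As in Shao's paper, a measurable minimizer $a_m$ is taken as given. His main limit theorem (Theorem 3) gives the rates and asymptotic distributions of $a_m$ and $r_m$. He first deduces consistency for compact $\mathcal A$ from the uniform strong law of Jennrich (1969). He then extends consistency to convex problems, and finally controls Taylor expansions by further uniform convergence arguments.

Other routes are known. Haberman (1989), Niemiro (1992), Hjort and Pollard (1993) and Brunel (2025) treat convex losses that need not be smooth. The standard tool in this approach is the theorem that pointwise convergence of convex functions is locally uniform (Rockafellar, 1970, Theorem 10.8). The particularly short argument of Hjort and Pollard avoids a separate consistency proof, but does not give almost sure rates. Such rates are obtained by Banholzer, Fliege and Werner (2022) from laws of the iterated logarithm in Banach spaces, and by Nguyen, Westerhout and Guo (2026) from empirical process bounds.

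The closest argument to ours is that of Milz (2021). He bounds $\|a_m-a^*\|$ by the sampling error of the gradient at $a^*$, assuming that all realizations of the loss are strongly convex with a common constant. Shao's assumptions provide no such constant. Our observation is that a constant depending on the draw, in a weaker growth inequality, serves equally well and exists automatically.

The ingredients have precedents. Taking an infimum before averaging goes back to Wald (1949). The splitting into a gradient term and a nonnegative remainder is used by Carmon, Livni and Yehudayoff (2023), who control the remainder on a net. The quadratic-then-linear growth of a convex function is folklore, usually applied to the averaged loss (cf. Duchi, 2024). We have not seen these ideas combined as they are here.

Section 2 states the results, with Shao's numbering of the theorems, and the lemma on which the proof rests. Section 3 gives examples and remarks. All proofs are in the Appendix.

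## 2. LIMITING BEHAVIOR OF THE APPROXIMATIONS

### 2.1. Convergence

The two consistency theorems in this subsection are not used in the proof of the main theorem. We include them for completeness. Their joint proof is Wald's argument with a standard use of convexity, and we claim no novelty for it.

Let $L(\theta,\cdot)$ be defined on the closure $\mathcal A'$ of $\mathcal A$, and put $\mathcal A'_B=\{a\in\mathcal A':r(a)=r(a^*)\}$.

**Theorem 1.** Let $\mathcal A$ be compact, let each $L(\theta,\cdot)$ be continuous, and suppose that $E\sup_{a\in\mathcal A}w(\theta)L(\theta,a)<\infty$. Then a Bayesian action $a^*$ exists. Almost surely (a.s.), all limit points of $\{a_m\}$ lie in $\mathcal A'_B$, and both $r(a_m)$ and $r_m$ tend to $r(a^*)$. If $\mathcal A'_B=\{a^*\}$, then $a_m\to a^*$ a.s.

For $c>0$, let $\mathbf N(c)=\{a\in\mathcal A':\|a-a^*\|\le c\}$ and $\mathbf B(c)=\{a\in\mathcal A':\|a-a^*\|=c\}$.

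**Condition A.**

A1. The set $\mathcal A$ is convex, and each $L(\theta,\cdot)$ is convex and continuous.

A2. The function $r$ is finite on $\mathcal A$ and attains its minimum over $\mathcal A$ at $a^*\in\mathcal A$.

A3. For some $c>0$, $\mathbf B(c)$ is nonempty and $\inf_{\mathbf B(c)}r>r(a^*)$.

A4. For this $c$, $E\sup_{a\in\mathbf N(c)}w(\theta)L(\theta,a)<\infty$.

**Theorem 2.** Condition A also implies the conclusions of Theorem 1.

### 2.2. Rates and Asymptotic Distributions

Primes on functions denote derivatives in $a$, the superscript $\tau$ denotes transposition, and matrices carry the operator norm. At boundary points of $\mathcal A'$, derivatives are those of a smooth extension and are taken to be measurable in $\theta$.

**Condition B.**

B1. Conditions A1 and A2 are satisfied.

B2. For some $c>0$, every $L(\theta,\cdot)$ is twice continuously differentiable on $\mathbf N(c)$.

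B3. The vector $G(\theta)=w(\theta)L'(\theta,a^*)$ satisfies $E\|G\|^2<\infty$.

B4. There is a function $K$ with $EK<\infty$ and $w(\theta)\|L''(\theta,a)\|\le K(\theta)$ for all $a\in\mathbf N(c)$.

B5. Every matrix $L''(\theta,a^*)$ is positive definite.

Shao states B4 entry by entry, which is equivalent. Define $\varepsilon_m=(m^{-1}\log\log m)^{1/2}$ and

$$\Sigma_1=E[GG^\tau],\qquad \Sigma_2=E[w(\theta)L''(\theta,a^*)],$$

$$Y(\theta)=w(\theta)[L(\theta,a^*)-r(a^*)],\qquad \sigma_r^2=EY^2/M^2.$$

**Theorem 3.** Assume Condition B. Then

$$a_m-a^*=O(\varepsilon_m)\quad a.s.,\tag{2.1}$$

$$r(a_m)-r(a^*)=O(\varepsilon_m^2)\quad a.s.\tag{2.2}$$

If $a^*$ is an interior point of $\mathcal A$, then

$$m^{1/2}(a_m-a^*)\to_d N(0,\Sigma_2^{-1}\Sigma_1\Sigma_2^{-1}).\tag{2.3}$$

If $\sigma_r^2<\infty$, then, whether or not $a^*$ is interior,

$$r_m-r(a^*)=O(\varepsilon_m)\ \ a.s.,\qquad m^{1/2}(r_m-r(a^*))\to_d N(0,\sigma_r^2),\tag{2.4}$$

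$$r_m-r(a_m)=O(\varepsilon_m)\ \ a.s.,\qquad m^{1/2}(r_m-r(a_m))\to_d N(0,\sigma_r^2).\tag{2.5}$$

These are all seven assertions of Shao's theorem. Interiority is implicit there: he calls $\mathbf N(c)$ a neighborhood of $a^*$, and his proof uses $\rho'(a^*)=0$ and $\rho_m'(a_m)=0$. Example 2 shows that (2.3) is false without it.

The proof rests on a deterministic fact about a single draw. For $u$ in $U=\mathcal A-a^*$, let

$$R(\theta,u)=w(\theta)[L(\theta,a^*+u)-L(\theta,a^*)]-G(\theta)^\tau u$$

be the height of the weighted loss above its tangent plane at $a^*$.

**Lemma.** Under B1, B2 and B5, there is a measurable $\kappa:\Theta\to[0,1]$ with $E\kappa>0$ such that

$$R(\theta,u)\ge\kappa(\theta)\,\|u\|\min(\|u\|,c)\qquad\text{for all }\theta\in\Theta,\ u\in U.\tag{2.6}$$

The right side is a function of $\theta$ times a function of $u$. After averaging, the convergence of the single number $\bar\kappa$ therefore controls all actions at once.

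## 3. EXAMPLES AND REMARKS

### 3.1. Two Examples

In both examples the posterior is $N(0,1)$ and $h$ is its density, so that $w=M$.

**Example 1.** Let $\mathcal A=\mathbf R$ and $L(\theta,a)=[1+(\theta-a)^2]^{1/2}$. Then $a^*=0$, and Condition B holds because $|L'|\le1$ and $0<L''\le1$. The loss grows only linearly, so $\|u\|\min(\|u\|,c)$ cannot be replaced by $\|u\|^2$ in (2.6). Also $L''(\theta,0)\to0$ as $|\theta|\to\infty$, so $\kappa$ cannot be a positive constant. Both departures from the setting of Milz (2021) are thus needed.

**Example 2.** Let $\mathcal A=[0,\infty)$ and $L(\theta,a)=(\theta-a)^2$. Condition B holds at the boundary point $a^*=0$. Here $m^{1/2}a_m=\max(m^{1/2}\bar\theta,0)$ is distributed as the positive part of a standard normal variable, so (2.3) fails.

### 3.2. Concluding Remarks

(1) The limit theorems used for Theorem 3 are the classical ones for averages of i.i.d. vectors. The strong law gives $\bar\varphi\to E\varphi$ a.s. when $E\|\varphi\|<\infty$. When $E\varphi=0$ and $E\|\varphi\|^2<\infty$, the central limit theorem gives $m^{1/2}\bar\varphi\to_d N(0,E\varphi\varphi^\tau)$, and the law of the iterated logarithm (Hartman and Wintner, 1941) gives $\bar\varphi=O(\varepsilon_m)$ a.s.

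(2) Assertions (2.1) and (2.4) hold without B4. Their proofs use B4 only to show that $(EG)^\tau u\ge0$ on $U$. This can also be seen as follows. For $0<t\le1$, convexity gives $0\le R(\theta,tu)/t\le R(\theta,u)$, and the upper bound is integrable by A2 and B3. Dominated convergence then yields $(EG)^\tau u=\lim_{t\downarrow0}[\rho(a^*+tu)-\rho(a^*)]/t\ge0$.

## APPENDIX

**Proof of Theorems 1 and 2.** For Theorem 1, put $S=\mathcal A$ and $b_m=a_m$. For Theorem 2, put $S=\mathbf N(c)$, and let $b_m$ be the point of the segment $[a^*,a_m]$ at distance $\min(\|a_m-a^*\|,c)$ from $a^*$. Dominated convergence makes $\rho$ continuous on the compact set $S$, which gives the existence of $a^*$ in Theorem 1. In both cases $b_m\in\mathcal A\cap S$ and $\rho_m(b_m)\le\rho_m(a^*)$, by convexity in the second case.

For each nonempty $V$ in a countable base of $S$, let $\ell_V(\theta)=\inf_{a\in V}w(\theta)L(\theta,a)$, which is measurable by continuity in $a$. Fix a sample sequence on which the strong law holds for $w$, $wL(\cdot,a^*)$ and every $\ell_V$. If $b_m\to b$ along a subsequence and $b\in V$, then along that subsequence

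$$E\ell_V\le\liminf\rho_m(b_m)\le\limsup\rho_m(b_m)\le\rho(a^*)\le\rho(b).$$

As $V$ shrinks to $b$, monotone convergence gives $E\ell_V\to\rho(b)$. Hence $\rho(b)=\rho(a^*)$ for every limit point $b$. By compactness, $\rho_m(b_m)$ and $\rho(b_m)$ tend to $\rho(a^*)$ along the whole sequence. In Theorem 2, A3 excludes limit points in $\mathbf B(c)$, so $b_m=a_m$ for large $m$. Since $\bar w\to M$, all the conclusions follow. □

**Proof of the Lemma.** The function $R(\theta,\cdot)$ is continuous, convex and nonnegative, and vanishes at $0$. Define

$$\kappa(\theta)=\min\Big\{1,\ \inf_{u\in U\setminus\{0\}}\frac{R(\theta,u)}{\|u\|\min(\|u\|,c)}\Big\}.$$

Then (2.6) holds, and $\kappa$ is measurable because the infimum may be taken over a countable dense set.

Fix $\theta$ with $w(\theta)>0$. By Taylor's formula and B5, there are $\lambda>0$ and $\delta\in(0,c]$, depending on $\theta$, such that $R(\theta,u)\ge\lambda\|u\|^2$ for $\|u\|\le\delta$. For $\|u\|>\delta$, convexity gives

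$$R(\theta,u)\ge\frac{\|u\|}{\delta}\,R\Big(\theta,\frac{\delta u}{\|u\|}\Big)\ge\lambda\delta\|u\|.$$

Thus $\kappa(\theta)\ge\min(1,\lambda\delta/c)>0$. Since $Ew>0$, it follows that $E\kappa>0$. □

**Proof of Theorem 3.** Put $u_m=a_m-a^*$, $g=EG$ and $Z_m=\bar G-g$. Taylor's formula and B4 give $R(\theta,u)\le K(\theta)\|u\|^2$ for $u\in U$ with $\|u\|\le c$. Taking expectations, for such $u$,

$$0\le\rho(a^*+u)-\rho(a^*)\le g^\tau u+(EK)\|u\|^2.\tag{A.1}$$

Replacing $u$ by $tu$ and letting $t\downarrow0$ shows that $g^\tau u\ge0$ for all $u\in U$.

Now average (2.6) over the draws, set $u=u_m$, and use $-Z_m^\tau u_m\le\|Z_m\|\,\|u_m\|$. This gives

$$[\rho_m(a^*)-\rho_m(a_m)]\;+\;g^\tau u_m\;+\;\bar\kappa\,\|u_m\|\min(\|u_m\|,c)\ \le\ \|Z_m\|\,\|u_m\|.\tag{A.2}$$

All three terms on the left are nonnegative, so each is at most the right side. We use them one at a time.

*The third term gives (2.1).* It shows that $\bar\kappa\min(\|u_m\|,c)\le\|Z_m\|$. Almost surely, $\bar\kappa\to E\kappa>0$ and $Z_m=O(\varepsilon_m)$. Hence $\|Z_m\|<c\bar\kappa$ for large $m$, and then

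$$\|u_m\|\le\|Z_m\|/\bar\kappa=O(\varepsilon_m).$$

In particular, the right side of (A.2) is $O(\varepsilon_m^2)$ a.s.

*The second term gives (2.2).* We now have $g^\tau u_m=O(\varepsilon_m^2)$ a.s. Substitute this and (2.1) into (A.1), and divide by $M$.

*The first term gives (2.4) and (2.5).* By the definitions of $r_m$ and $Y$,

$$r_m-r(a^*)=\frac{\bar Y-[\rho_m(a^*)-\rho_m(a_m)]}{\bar w}=\frac{\bar Y}{\bar w}+O(\varepsilon_m^2)\quad a.s.$$

Here $EY=0$, $EY^2=M^2\sigma_r^2$, $\bar w\to M$ a.s., and $m^{1/2}\varepsilon_m^2\to0$. The law of the iterated logarithm and the central limit theorem for $\bar Y$ give (2.4). Subtracting (2.2) gives (2.5).

*It remains to prove (2.3).* Let $a^*$ be interior. Then $g^\tau u\ge0$ for all small $u$, so $g=0$ and $Z_m=\rho_m'(a^*)$. For large $m$, define the measurable function

$$D_m(\theta)=\sup_{\|u\|\le m^{-1/3}}w(\theta)\,\|L''(\theta,a^*+u)-L''(\theta,a^*)\|.$$

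We have $D_m\le2K$ and $D_m\to0$ pointwise. Therefore $E\bar D_m=ED_m\to0$, and $\bar D_m\to0$ in probability. By (2.1), the event $\|u_m\|\le m^{-1/3}$ has probability tending to one. On this event, for large $m$, $a_m$ is an interior minimizer, so

$$0=\rho_m'(a_m)=Z_m+H_mu_m,\qquad H_m=\int_0^1\rho_m''(a^*+tu_m)\,dt,$$

and

$$\|H_m-\Sigma_2\|\le\bar D_m+\|\rho_m''(a^*)-\Sigma_2\|.$$

The last term tends to zero by the strong law, and $\Sigma_2$ is positive definite by B5. Since $m^{1/2}Z_m\to_d N(0,\Sigma_1)$, Slutsky's theorem applied to $m^{1/2}u_m=-H_m^{-1}m^{1/2}Z_m$ gives (2.3). □
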